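# Lattice Libraries and the Regret of Replanning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how the regret of a receding horizon planner in a Gaussian Process field depends on its trajectory library. Existing analyses give $\tilde O(\sqrt T)$ regret over $T$ rounds for every library. For straight trajectories and the squared exponential kernel, we show that the optimal Bayesian regret depends on the arithmetic of the displacement vectors. If every move can be undone, it is $\tilde\Theta(T^{1/3})$ when these vectors generate a lattice and $\tilde\Theta(T^{1/2})$ otherwise. Almost every constant drift lowers the lattice rate to $\exp(\Theta(\log T/\log\log T))$, and brings any library polynomially below $\sqrt T$. UCB-Replanning attains these rates without being told which case it is in. We work out the consequences for an aircraft with equally spaced headings.

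## I. INTRODUCTION

A robot that replans in an unknown field, such as the wind, must learn the field along the trajectories it executes. Sun et al. [1] modeled the field by a Gaussian Process (GP) and proposed UCB-Replanning, which repeatedly executes the most optimistic trajectory of a fixed library. They measured regret at the states the robot itself visits. Their theorem displays a polylogarithmic cumulative rate, but their proof yields $\tilde O(\sqrt T)$. The library enters that proof only through its size.

The library, however, also determines where the robot can be. This matters because most regret comes from near ties between trajectories. At a state fixed in advance, the prior makes a near tie unlikely. The robot's state is not fixed in advance: it records earlier decisions, which depend on the field. We ask which libraries allow a robot's own decisions to lead it into near ties, and at what cost.

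On a lattice, the position can store only a bounded amount of information, and the regret is of order $T^{1/3}$. Off a lattice, the position can serve as a counter, and a mission written before the field is drawn can use the robot's decisions to search for a near tie. The regret is then of order $T^{1/2}$. A generic drift prevents the robot from revisiting a tie exactly, and it lowers both rates.

Our lower bounds hold for each individual library and for every planner. We finish with a case study of $K$ compass headings, in which $K=3,4,6$ behave differently from all other $K\ge3$.

## II. RELATED WORK

Three lines of work bear on our question: 1. the design of trajectory libraries, 2. Bayesian bandits, and 3. extrapolation of analytic functions.

**Trajectory libraries**: State lattices [2] choose motion primitives so that paths recombine, which makes graph search efficient. Other libraries are chosen for diversity [3]. Bicchi et al. [4] studied when the reachable set of a quantized system is discrete or dense. To our knowledge, this distinction has not been connected to regret.

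**Bayesian bandits**: Our closest predecessor is [1], whose analysis follows Srinivas et al. [5]. Later and related bounds for contextual and combinatorial GP bandits [6], [7], [8] are also $\tilde O(\sqrt T)$ for this kernel. The $\Omega(\sqrt T)$ bound of Scarlett [9] concerns a continuum of actions. For a fixed finite action set, Lai [10] and Atsidakou et al. [11] obtain polylogarithmic regret by integrating the gaps over the prior. We borrow that idea, together with the gap argument of [12]. Margin conditions play a similar role for i.i.d. contexts [13]. Here the contexts depend on the field through the robot's actions, and no margin condition is assumed. The random thresholds in one of our lower bounds resemble the elicitation scheme of [14].

**Extrapolation**: Stable extrapolation of analytic functions is studied in [15], [16], and Remez inequalities for discrete sets in [17]. Lemma 2 adapts these ideas to the positions of a drifting robot.

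## III. PRELIMINARIES

A *library* consists of $K\ge2$ distinct nonzero vectors $a_1,\dots,a_K\in\mathbb R^d$. Fix $L\ge2$. From position $x$, trajectory $k$ runs straight to $x+a_k$ and has waypoints
$$W_k(x)=\{x+ja_k/L:0\le j<L\}.$$
The robot starts at $x_1=0$, chooses $I_t$ in round $t$, and moves to $x_{t+1}=x_t+a_{I_t}$. The field $g$ is a centered GP with kernel $e^{-|x-y|^2/2}$. It is observed at the executed waypoints with independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. After $t$ rounds its posterior mean and variance are $\mu_t$ and $\sigma_t^2$.

The workspace $\mathbb X$ is a closed ball centered at $0$. A *mission* assigns to each $(t,x)$ a set $A_t(x)$ of admissible trajectories and real offsets $\chi_{t,k}(x)$. These represent obstacles and cost-to-go terms. At every reachable $(t,x)$, the set $A_t(x)$ must be nonempty and its trajectories must end in $\mathbb X$. The reward is
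$$f_{t,k}(x)=\chi_{t,k}(x)+\sum_{w\in W_k(x)}g(w).$$
The mission is fixed before $g$ is drawn. The robot sees its entries at $(t,x_t)$ when round $t$ begins. Following [1], we set
$$r_t=\max_{k\in A_t(x_t)}f_{t,k}(x_t)-f_{t,I_t}(x_t),\qquad R_T=\sum_{t\le T}r_t .$$
The *optimal regret of the library* is
$$\mathcal R_T^*=\inf_{\text{planner}}\ \sup_{\text{mission}}\ \mathbb E R_T .$$

We call a library

- *viable* if $\sum_kp_ka_k=0$ for some $p_k>0$ summing to one;
- *reversible* if these $p_k$ can be taken rational, so that every move can be undone by further moves;
- *recombining* if the group $\Lambda$ generated by the differences $a_k-a_{k'}$ is discrete.

A reversible library recombines exactly when the $a_k$ generate a discrete group. Indeed, a closed path of length $m$ gives $ma_k\in\Lambda$ for all $k$. A *drift* $b$ replaces each $a_k$ by $a_k+b$ and leaves $\Lambda$ unchanged.

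Throughout, libraries are viable, the radius of $\mathbb X$ exceeds a constant depending on the library, and $T$ is large. Constants $c,C>0$ may depend on the library (including its drift), $L$, $\sigma$ and $\mathbb X$. They never depend on $T$, the mission or the planner.

We use two standard facts about the kernel's reproducing Hilbert space, with norm $\|\cdot\|$. First, let $D$ be a finite linear combination of point evaluations. After observations at a possibly adaptive multiset $Z$,
$$\operatorname{Var}(Dg\mid\text{history})=\sup_{h\ne0}\frac{(Dh)^2}{\|h\|^2+\sigma^{-2}\sum_{w\in Z}h(w)^2}.\tag{1}$$
For exact observations, the supremum is over $h$ vanishing on $Z$.

Second, $h(x)=e^{-|x-z|^2/2}\sum_\alpha h_\alpha(x-z)^\alpha$ has $\|h\|^2=\sum_\alpha\alpha!\,h_\alpha^2$ [18]. Hence
$$\Big\|e^{-|x-z|^2/2}\prod_{i=1}^n\big(1+\langle v_i,x-z\rangle\big)\Big\|\le\sqrt{n!}\,\prod_{i=1}^n(1+\|v_i\|_1).\tag{2}$$
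Given $z$, we often use the factors $q_w(x)=1-\langle x-z,w-z\rangle/|w-z|^2$, which equal $1$ at $z$ and $0$ at $w$.

An *$\epsilon$-tie* occurs at $(t,x)$ if two admissible trajectories have rewards within $\epsilon$. Distinct trajectories have distinct waypoint sets. Their reward difference is therefore Gaussian with a positive variance that does not depend on $(t,x)$. For fixed $(t,x)$ this gives
$$\mathbb P(\epsilon\text{-tie at }(t,x))\le C\epsilon .\tag{3}$$

## IV. ALGORITHM

We study UCB-Replanning [1] with $\beta_t=2\log(KLt^4)$. It executes
$$I_t\in\arg\max_{k\in A_t(x_t)}\Big\{\chi_{t,k}(x_t)+\sum_{w\in W_k(x_t)}\big(\mu_{t-1}(w)+\beta_t^{1/2}\sigma_{t-1}(w)\big)\Big\}.$$
Let $\mathcal R_T^{\rm UCB}\ge\mathcal R_T^*$ be the supremum of its expected regret over missions.

### A. Analysis

Let $Z_T(\epsilon)$ count the rounds $t\le T$ with an $\epsilon$-tie at $(t,x_t)$. The first lemma reduces regret to this count.

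**Lemma 1.** *For $0<\epsilon\le1$, UCB-Replanning satisfies*
$$\mathbb ER_T\le C(\log T)^{d+2}/\epsilon+\epsilon\,\mathbb EZ_T(\epsilon).$$

*Proof.* Let $E_t$ be the event that $|g-\mu_{t-1}|\le\beta_t^{1/2}\sigma_{t-1}$ at all admissible waypoints of round $t$. Then $\mathbb P(E_t^c)\le t^{-4}$. By the selection rule, $r_t$ is at most $L\beta_t^{1/2}$ plus twice the sum of $|g-\mu_{t-1}|$ over those waypoints. So $\mathbb Er_t^2\le C\beta_t$, and Cauchy–Schwarz gives
$$\sum_t\mathbb E[r_t1_{E_t^c}]\le C.\tag{4}$$
On $E_t$, optimism gives
$$r_t\le2L\beta_t^{1/2}\sigma_{t-1}(z_t),\tag{5}$$
where $z_t$ is the executed waypoint of largest variance.

For any $T$ points of $\mathbb X$ observed one at a time, the successive posterior variances sum to $O((\log T)^{d+1})$ [5, Lemmas 5.3–5.4 and Theorem 5]. Extra observations only reduce variances, so $\sum_tr_t^21_{E_t}\le C(\log T)^{d+2}$. A round with $0<r_t\le\epsilon$ has an $\epsilon$-tie, and every other round has $r_t\le r_t^2/\epsilon$. ∎

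For a recombining library, $x_t$ lies in $((t-1)a_1+\Lambda)\cap\mathbb X$, which has at most $C$ points. A union bound in (3) gives
$$\mathbb P(\epsilon\text{-tie at }(t,x_t))\le C\epsilon.\tag{6}$$

The next two lemmas describe the effect of drift and are proved in the appendix. Write $\ell_t=\log t/\log\log t$.

**Lemma 2.** *For a recombining library and almost every drift, $\sup_{\mathbb X}\sigma_t^2\le t^{-1}e^{C\ell_t}$ for all large $t$, uniformly over paths in $\mathbb X$.*

**Lemma 3.** *Let $\eta=1/(18K+216L(K+1)^2)$. For every library and almost every drift, $\mathbb EZ_T(T^{-1/3})\le CT^{1-3\eta}$.*

For the lower bounds, we first show that every planner pays for ties that its data cannot resolve. Let $\mathcal H_t$ be the history before the choice of $I_t$, including the planner's private randomness.

**Lemma 4.** *Suppose exactly two trajectories are admissible in round $t$, and their reward difference $X$ has posterior standard deviation $s\ge\epsilon\log T$. Then*
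$$\mathbb E[r_t\mid\mathcal H_t]\ge c\epsilon\big(\mathbb P(|X|\le\epsilon\mid\mathcal H_t)-T^{-2}\big).$$

*Proof.* Let $\mu$ be the posterior mean of $X$. If $|\mu|>s\log T$, the right side is negative. Otherwise the posterior log-density has slope at most $(|\mu|+2\epsilon)/s^2\le3/\epsilon$ in absolute value on $[-2\epsilon,2\epsilon]$. Each of $[\epsilon,2\epsilon]$ and $[-2\epsilon,-\epsilon]$ therefore has probability at least $c\,\mathbb P(|X|\le\epsilon\mid\mathcal H_t)$. Either choice loses at least $\epsilon$ on one of these intervals. ∎

Two missions, constructed in the appendix, produce such ties. The first repeatedly offers a detour at a slowly falling price. To know when the detour becomes worthwhile, the robot must sample it while it is still too expensive.

**Lemma 5.** *Every viable library has $\mathcal R_T^*\ge e^{c\ell_T}$. Every reversible library has $\mathcal R_T^*\ge cT^{1/3}/\log^4T$.*

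The second mission uses the position as a counter. Call the index sequence $1,2,\dots,K$ a *lap*, and eight consecutive laps an *epoch*.

**Lemma 6.** *Suppose the library does not recombine, and let $\epsilon=T^{-1/2}\log^{-2}T$. Suppose some path of length $T$ from $0$ stays in a ball independent of $T$ and contains $N\ge\epsilon^{-1}\log^3T$ disjoint epochs, each starting within $\epsilon/\log T$ of $0$. Then, for a sufficiently large fixed $\mathbb X$,*
$$\mathcal R_T^*\ge c\,\epsilon N/\log^2T.$$

We can now state the main theorem.

**Theorem 7.**

1. *For every reversible recombining library,*
$$cT^{1/3}\log^{-4}T\le\mathcal R_T^*\le\mathcal R_T^{\rm UCB}\le CT^{1/3}(\log T)^{2(d+2)/3}.$$
2. *For every other reversible library,*
$$cT^{1/2}\log^{-4}T\le\mathcal R_T^*\le\mathcal R_T^{\rm UCB}\le CT^{1/2}(\log T)^{(d+2)/2}.$$
3. *For every recombining library and almost every drift that keeps it viable,*
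$$e^{c\log T/\log\log T}\le\mathcal R_T^*\le\mathcal R_T^{\rm UCB}\le e^{C\log T/\log\log T}.$$
4. *For every library and almost every drift that keeps it viable, $\mathcal R_T^{\rm UCB}\le CT^{1/2-\eta}$, with $\eta$ as in Lemma 3.*

*Proof.* For part 1, combine Lemma 1 with (6) and take $\epsilon^3=(\log T)^{d+2}/T$. The lower bound is Lemma 5.

For part 2, use $Z_T\le T$ and $\epsilon^2=(\log T)^{d+2}/T$ in Lemma 1. By reversibility, a fixed sequence of moves returns the robot to $0$ after an epoch. Lemma 6 thus applies with $N\ge cT$.

For part 3, Lemma 2 and (5) give $r_t\le\epsilon_t$ on $E_t$, where $\epsilon_t^2=C\beta_te^{C\ell_T}/t$ is deterministic. Positive regret on $E_t$ then requires an $\epsilon_t$-tie, so (6) gives $\mathbb E[r_t1_{E_t}]\le C\epsilon_t^2$. Sum over $t$ and add (4). The lower bound is Lemma 5.

For part 4, combine Lemmas 1 and 3 with $\epsilon=T^{-1/2+3\eta/2}\le T^{-1/3}$. ∎

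Parts 1 and 2 classify all reversible libraries up to logarithmic factors. By Lemma 5, no viable library has polylogarithmic expected regret uniformly over missions. Drifting lattices achieve the smallest possible rate, up to the constant in the exponent.

## V. CASE STUDY: AN AIRCRAFT WITH EQUALLY SPACED HEADINGS

Identify the plane with $\mathbb C$. Let $a_k=\zeta^k+b$, where $\zeta=e^{2\pi i/K}$, $K\ge3$, and $b$ is a known steady drift. The library is viable for $|b|<1/2$. Let $\varphi$ be Euler's totient of $K$.

**Corollary 8.** *The optimal regret, and that of UCB-Replanning, are as follows.*

| | $b=0$ | almost every $b$ with $\lvert b\rvert<1/2$ |
|---|---|---|
| $K\in\{3,4,6\}$ | $\tilde\Theta(T^{1/3})$ | $\exp(\Theta(\log T/\log\log T))$ |
| other $K$ | $\tilde\Theta(T^{1/2})$ | between $T^{1/2-1/(\varphi-2)-o(1)}$ and $CT^{1/2-\eta}$ |

*Proof.* For $b=0$ the library is reversible, since $\sum_k\zeta^k=0$. The group $\Lambda=(1-\zeta)\mathbb Z[\zeta]$ has rank $\varphi$ and is discrete in $\mathbb C$ exactly for $K\in\{3,4,6\}$. Theorem 7 gives everything except the last lower bound. For $\varphi=4$ that bound follows from Lemma 5, so assume $\varphi\ge6$.

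The Minkowski embedding makes $\Lambda$ a full lattice in $\mathbb C^{\varphi/2}$. Let $0<\delta<1$ and $m=\delta^{-2/(\varphi-2)}$. Dirichlet's unit theorem provides a unit $u$ with $|u|\le C\delta$ whose remaining embedding coordinates are $O(m)$. For $y\in\mathbb C$, approximate $(y/u,0,\dots,0)$ by a lattice point and multiply by $u$. This gives $\lambda\in\Lambda$ with $|\lambda-y|\le C\delta$ and remaining coordinates $O(m)$. If $y$ is bounded, it follows that $\lambda=\sum_kn_ka_k$ with integers $n_k=O(m)$ summing to zero.

Now suppose an epoch has just ended at a bounded position. Using each trajectory $k$ exactly $\lfloor C'mp_k\rfloor$ times displaces the aircraft by at most $\sum_k|a_k|$. Correct these counts by integers $n_k$ as above, so that the aircraft ends within $C\delta$ of $0$. For a large constant $C'$ the counts stay nonnegative.

The Steinitz lemma [19] says that vectors of norm at most $1$ in $\mathbb R^d$ with zero sum can be ordered so that all partial sums have norm at most $d$. Applied to our steps minus their mean, it keeps the return path in a fixed ball. Taking $C\delta=\epsilon/\log T$, we obtain $N=T^{1-1/(\varphi-2)-o(1)}$ epochs, and Lemma 6 finishes the proof. ∎

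The synthetic experiment of [1] uses 25 straight trajectories. If 25 headings are spread evenly, the regret exponent is $1/2$ without drift. Under almost every small drift its lower and upper limits lie in $[4/9,1/2)$, so this is a fourth regime, distinct from the other three. With six headings the corresponding exponents are $1/3$ and $0$.

## VI. CONCLUSION

We determined the regret exponent of every reversible library and of recombining libraries under generic drift, and showed that UCB-Replanning attains it. The exact exponent for a drifting library that does not recombine remains open. Our results concern translations and additive rewards. The lower bounds use time-varying missions that force most moves, so a particular mission may be much easier.

## APPENDIX

### A. Proof of Lemma 2

Extend $\Lambda$ to a full-rank lattice $\Lambda'$. Under drift $b$ we have $x_s\equiv(s-1)(a_1+b)\pmod{\Lambda'}$, whatever the robot does.

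Schmidt [20] proved that for almost every $\alpha\in\mathbb R^d$, the number of $s\le t$ with $s\alpha$ in a given box modulo $\mathbb Z^d$ equals $t$ times its volume, up to an error $O(\log^{d+2}t)$ uniform in the box. Apply this in a basis of $\Lambda'$. Tile $\mathbb R^d$ by the cells of $\Lambda'/M$, where $M=\lfloor t^{1/(2d)}\rfloor$. For almost every $b$ and large $t$, each cell contains at most $2t/M^d$ of $x_1,\dots,x_t$.

Each $x_s$ is an observed waypoint. By (1), it suffices to bound $\sup_{\mathbb X}|h|$ when
$$\|h\|^2+\sigma^{-2}\sum_{s\le t}h(x_s)^2\le1 .$$
At least half of the $x_s$ have $|h(x_s)|\le\sigma\sqrt{2/t}$. They occupy at least $M^d/4$ cells. The union $U$ of these cells has volume at least $c$ and lies in a fixed cube $\mathbb B\supseteq\mathbb X$.

Let $P$ be the Taylor polynomial of $h$ at $0$ of degree $n-1$, where $n=\lceil2\ell_t\rceil$. An $n$th derivative of $g$ in a unit direction has variance $(2n-1)!!\le2^nn!$. By the reproducing property, the same derivative of $h$ is at most $\sqrt{2^nn!}$ in absolute value. Thus $|h-P|\le C^n/\sqrt{n!}\le t^{-1/2}$ on $\mathbb B$.

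Markov's inequality $|\nabla P|\le Cn^2\sup_{\mathbb B}|P|$ now gives
$$\sup_U|P|\le Ct^{-1/2}+Cn^2M^{-1}\sup_{\mathbb B}|P| .$$
The Brudnyi–Ganzburg inequality [21], for degree at most $n$ and a measurable subset $U$ of a convex body $\mathbb B$, states that
$$\sup_{\mathbb B}|P|\le\big(4d\operatorname{vol}\mathbb B/\operatorname{vol}U\big)^n\sup_U|P| .$$
Since $C^nn^2/M\to0$, the two displays give $\sup_{\mathbb B}|P|\le C^nt^{-1/2}$. The same bound follows for $h$. ∎

### B. Proof of Lemma 3

For $n\in\mathbb Z^K$ with $\sum_kn_k\ne0$, the drifts with $|\sum_kn_k(a_k+b)|\le\|n\|_\infty^{-K-1}$ form a ball of radius at most $\|n\|_\infty^{-K-1}$. These balls have summable volumes. By Borel–Cantelli, almost every $b$ satisfies
$$\Big|\sum_kn_k(a_k+b)\Big|\ge c\|n\|_\infty^{-K-1}\quad\text{whenever }\sum_kn_k\ne0.\tag{7}$$

Split the horizon into windows of $m=\lfloor T^{3\eta}\rfloor$ rounds. Consider admissible waypoints in rounds $s<t$ of one window, along one path. Their difference, multiplied by $L$, has the form in (7), with $\|n\|_\infty\le Lm$ and coefficient sum at least $L(t-s)-(L-1)>0$. They are therefore at least $cm^{-K-1}$ apart. Distinct waypoints in the same round are at least $c$ apart.

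Put $J=6(K+1)$. A *pattern* consists of $J$ distinct rounds of one window, the states of some admissible path in those rounds, and two admissible trajectories at each state. Rounds and states are determined by how often each trajectory has been used. Counting these usages before and within the window shows that there are at most $CT^Km^{KJ}$ patterns.

Fix a pattern. Each of its $J$ reward differences contains a value $g(z)$, with coefficient $\pm1$, that appears in none of the others. Take $h=e^{-|x-z|^2/2}\prod_wq_w$, where $w$ ranges over the other waypoints of the pattern. By (2), $\|h\|\le Cm^{2LJ(K+1)}$. Given $g$ at all those waypoints, (1) shows that $g(z)$ has standard deviation at least $cm^{-2LJ(K+1)}$.

Conditioning successively and summing over patterns, the probability that some pattern consists entirely of $T^{-1/3}$-ties is at most
$$CT^K\big(m^{K+2LJ(K+1)}T^{-1/3}\big)^J\le CT^{K-J/6}=C/T .$$
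Outside this event, every window has fewer than $J$ ties along the robot's path. Hence $\mathbb EZ_T(T^{-1/3})\le J\lceil T/m\rceil+C$. ∎

### C. Proof of Lemma 5

**A reference path.** Schedule index $k$ at the real times $j/p_k$, $j\ge1$, and list the indices chronologically, breaking ties by index. At real time $\tau$, the count of $k$ is within $1$ of $\tau p_k$. The resulting sequence $(y_t,k_t)$ of positions and indices is therefore bounded. Every index occurs in any $m$ consecutive rounds, for a constant $m$. For a reversible library we take rational $p_k$, and the sequence is periodic.

In general, Birkhoff's recurrence theorem says that a continuous self-map of a compact metric space has a uniformly recurrent point [22]. Apply it to the shift on the orbit closure of our sequence, and translate the result to start at $0$. We may thus assume that the path returns to any neighborhood of any of its positions with bounded gaps.

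Let $\pi(x)=\langle x,a_1\rangle/|a_1|^2$, and let $M_0$ and $M$ be the infimum and supremum of $\pi(y_t)$. Rounds with $\pi(y_t)>M-1/(2L)$ occur with bounded gaps. In these rounds $k_t\ne1$, by the definition of $M$.

Given $0<\delta\le1$, pigeonholing yields $Q=\lfloor cT\delta^d\rfloor$ such rounds $t_1<\dots<t_Q\le T$. They are more than $m$ apart, share the word $k_{t_i},\dots,k_{t_i+m}$, and satisfy $|y_{t_i}-y_{t_1}|\le\delta$. In the periodic case we can instead take $\delta=0$ and $Q=\lfloor cT\rfloor$.

**The mission.** The reference path is forced, except that in round $t_i$ trajectory $1$ is also admissible, with offset $-(1-i/Q)$. All other offsets are zero. A robot that takes this *detour* must copy the reference indices until the next occurrence of $1$. There it executes $k_{t_i}$ instead and rejoins the reference path. In between it is displaced by $a_1-a_{k_{t_i}}\ne0$, so these instructions are a function of $(t,x)$.

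The advantage of trajectory $1$ in round $t_i$ is $X_i=D_ig-1+i/Q$, where $D_i$ is the difference of the two waypoint sums. For $\epsilon\le1$ we have $\mathbb P(|X_i|\le\epsilon)\ge c\epsilon$.

**A sufficient condition.** Put $n_*=\epsilon^{-2}\log^{-3}T$. Suppose that $n_*\to\infty$, and that some $h$ has $D_ih\ge1/2$ for all $i$, has $|h|\le C$ on all detour waypoints, and satisfies
$$\|h\|^2+\sum_{t\le T}\sum_{w\in W_{k_t}(y_t)}h(w)^2+(\epsilon+\delta)Q\log T=o(n_*).\tag{8}$$
We claim that every planner has $\mathbb ER_T\ge c\epsilon^2Q-1$.

Let $U_i$ count the detours before $t_i$. If $U_i\le n_*$, then by (1) the posterior variance of $X_i$ is at least $c/n_*\ge\epsilon^2\log^2T$. Lemma 4 gives
$$\mathbb ER_T\ge c\epsilon\sum_i\mathbb P(|X_i|\le\epsilon,\ U_i\le n_*)-1/T.\tag{9}$$

Each $D_ig-D_jg$ has variance at most $C\delta^2$. With probability at least $1-T^{-2}$, all of them are at most $\delta\log T$ in absolute value. Work on this event, and put $\omega=(2\epsilon+\delta\log T)Q=o(n_*)$.

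If $|X_i|\le\epsilon$, then $X_j<-\epsilon$ for $j<i-\omega$ and $X_j>\epsilon$ for $j>i+\omega$. If also $U_i>n_*$, the earlier detours have already cost
$$R_T\ge\epsilon(n_*-\omega)\ge\epsilon(2\omega+1)\ge\epsilon\,\#\{j:|X_j|\le\epsilon\}.$$
So (9) also holds with $U_i>n_*$ in place of $U_i\le n_*$. Adding the two bounds proves the claim.

It remains to construct $h$. Let $z=y_{t_1}+a_1/L$. Then $\pi(z)>M+1/(2L)$, while every reference waypoint has $\pi\in[M_0,M]$.

**Reversible libraries.** Take $\delta=0$. The mission has a bounded number of distinct waypoints. Let $h=e^{-|x-z|^2/2}\prod_{w\ne z}q_w$, with the product over them. Then $\|h\|\le C$, $D_ih=1$, and $h$ vanishes on the reference waypoints. Condition (8) holds for $\epsilon=T^{-1/3}\log^{-2}T$, and $\epsilon^2Q\ge cT^{1/3}\log^{-4}T$.

**Viable libraries.** Let $\psi(x)=(\pi(x)-M_0)/(\pi(z)-M_0)$. There are constants $c_1,C_1>0$, independent of $\delta$, with $|\psi|\le e^{-c_1}$ on reference waypoints and $|\psi|\le e^{C_1}$ on $\mathbb X$. Fix an integer $J>(d+1)C_1/c_1$ and set
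$$n=\lfloor\ell_T/2\rfloor,\qquad\delta=e^{-c_1n/(d+1)},\qquad h=e^{-|x-z|^2/2}\,\psi^n\prod_wq_w^J .$$
Here $w$ ranges over the waypoints of the first detour other than $z$. Their number is bounded. Their distances from $z$ are bounded below, because there are finitely many words of length $m+1$.

Every detour waypoint is within $\delta$ of its counterpart on the first detour. If that counterpart is $z$, then $h=1+o(1)$ there, since $n\delta\to0$. Otherwise $h=O(e^{C_1n}\delta^J)=o(1)$. On reference waypoints $|h|\le C\delta^{d+1}$. Hence $D_ih=1+o(1)$.

By (2), $\|h\|^2\le T^{1/2+o(1)}$. Take $\epsilon^{-2}=T\delta^{d+1/2}$. Since $\delta=T^{-o(1)}$, the left side of (8) is $O(T\delta^{d+1}\log T)=o(n_*)$. Finally, $\epsilon^2Q\ge c\delta^{-1/2}\ge e^{c\ell_T}$. ∎

### D. Proof of Lemma 6

We construct a random mission, independent of $g$. For each planner, some realization of it has at least the average regret.

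**A register.** A maximal $\mathbb Q$-independent set of differences $a_k-a_{k'}$ generates a subgroup of finite index in $\Lambda$. This subgroup is not discrete, so the set is $\mathbb R$-dependent. Discarding elements and changing signs, we obtain $\mathbb Q$-independent differences $e_1,\dots,e_\rho$, with $\rho\ge2$, that satisfy a linear relation with positive real coefficients.

Let $u_1,\dots,u_\rho$ be the unit vectors of $\mathbb Z^\rho$. The scheduling of Appendix C gives $\nu_0=0,\nu_1,\ldots\in\mathbb Z^\rho$ such that each increment is one of the $u_j$ and $\sum_j\nu_{i,j}e_j$ is bounded in $i$.

Use the path in the lemma as a reference. The robot's displacement from it will always be $\sum_jv_je_j$ for a unique $v\in\mathbb Z^\rho$. We call $v$ the *register*, and the mission can read it from $(t,x)$. We call the value $3\nu_i$ *station $i$*.

Suppose $e_j=a_{k'}-a_k$. Executing $k'$ when the reference executes $k$ adds $u_j$ to the register, and the opposite substitution subtracts $u_j$. Each lap contains every index. In one lap, the mission can thus prescribe one move $v\to v\pm u_j$ for each of any set of register values, provided no destination is also a source. In all other rounds it forces the reference index.

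**An epoch.** Each epoch starts at a station $i$. It is designated to eject *stayers*, *movers* or nobody. Writing registers relative to $3\nu_i$, its laps are as follows.

| Lap | Instruction |
|---|---|
| 1 | The robot chooses between *staying* at $0$ and *moving* to $u_1$. |
| 2 | If stayers are ejected, $0\to u_2$. If movers are ejected, $u_1\to u_1+u_2$. |
| 3 | $u_1\to0$ and $u_2\to u_1+u_2$. |
| 4–6 | A register that is not at a station advances by $\nu_{i+1}-\nu_i$ in each lap. |
| 7–8 | A register that is not at a station loses $u_1$, then $u_2$. |

An ejected robot ends at station $i+1$, and any other ends at station $i$.

These instructions are unambiguous. Residues modulo $3$ distinguish the cases within a lap, and the coordinate sum then determines $i$. In laps 4–8 a source is never a station, because one of its first two coordinates is $1$ modulo $3$. No destination is a source: this is immediate in laps 2–3, and in laps 4–8 their coordinate sums differ modulo $3$. All positions stay in a fixed ball.

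**Offsets and ejections.** Let $D_ig$ be the field's contribution to the advantage of moving at station $i$, computed as if the reference epoch started exactly at $0$. Since $g$ is almost surely smooth, there is a constant $B\ge2$ for which
$$F=\Big\{\sup_i|D_ig|\le B-1,\ \sup_{\mathbb X}|\nabla g|\le B\Big\}$$
has probability at least $1/2$. Put $S=\lceil\log_2(B/\epsilon)\rceil$ and $V=\epsilon N/(64S^2)$. For large $T$ we have $V\ge2B$.

Draw independent thresholds $\theta_i$ uniformly from $[-B,B]$. For epoch $n$, independently draw $\xi_n$, equal to $0$ with probability $1/2$ and to each of $\pm2^s\epsilon$, $1\le s\le S$, with probability $1/(4S)$. Moving at station $i$ in epoch $n$ has offset $-\theta_i-\xi_n$. All other offsets are zero.

A fresh coin activates ejection in epoch $n$ with probability $|\xi_n|/V$. If activated, the epoch ejects movers when $\xi_n>0$ and stayers when $\xi_n<0$. We call the choice that risks ejection *exposed*. The coin affects the mission only from lap 2 onward, so the robot chooses without knowing it.

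Let $\Delta_i=D_ig-\theta_i$. On $F$ and for large $T$, the advantage $X_n$ of moving at station $i$ in epoch $n$ satisfies
$$|X_n-(\Delta_i-\xi_n)|\le\epsilon/2.\tag{10}$$
Given $g\in F$, the events $|\Delta_i|\le\epsilon$ are independent, each with probability $\epsilon/B$. Let $i_*$ be the first index at which one occurs. On $F$, define:

- $N_1$, the number of epochs at stations with $|\Delta_i|\le4\epsilon$;
- $N_2$, the number of epochs at stations $i<i_*$ with $|\Delta_i|>4\epsilon$;
- $\mathcal E$, the event that the robot is ejected from $i_*$.

Off $F$, set $N_1=N_2=1_{\mathcal E}=0$. Stations are visited in order, so
$$N/2\le\mathbb EN_1+\mathbb EN_2+N\,\mathbb P(\mathcal E).\tag{11}$$

**Remaining near a tie.** Each advantage $X_n$ contains a waypoint $z$ with coefficient $\pm1$. By (2), some $h$ of bounded norm equals $1$ at $z$ and vanishes at the other waypoints of the two trajectories. Since $|h|\le\|h\|$, (1) shows that $X_n$ always has posterior variance at least $c/T\ge(5\epsilon\log T)^2$.

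An epoch counted by $N_1$ has $\xi_n=0$ with probability $1/2$, and then $|X_n|\le5\epsilon$. Applying Lemma 4 to each realization of the mission gives
$$\mathbb EN_1\le C\,\mathbb ER_T/\epsilon+1.$$

**Leaving a tie.** At $i_*$, by (10), an exposed choice costs at least $|\xi_n|-3\epsilon/2\ge|\xi_n|/4$. It causes ejection with probability $|\xi_n|/V$. Summing over epochs gives
$$\mathbb P(\mathcal E)\le4\,\mathbb ER_T/V.$$

**Delaying the search.** Condition on $g\in F$ and all the $\theta_i$. For a station with $|\Delta_i|>4\epsilon$, one possible value of $\xi_n$ has the sign of $\Delta_i$ and magnitude in $(|\Delta_i|/4,|\Delta_i|/2]$. Each epoch at the station draws this value with probability $1/(4S)$.

When it does, the unexposed choice costs at least $\epsilon$ by (10). The exposed choice causes ejection with probability at least $|\Delta_i|/(4V)$. The robot is ejected from the station at most once, so the expected number of these exposed choices is at most $4V/|\Delta_i|$.

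Given $g\in F$, each $\Delta_i$ has density at most $1/(2B)$, is bounded by $2B$, and is independent of the event $\{i_*\ge i\}$. Hence
$$\mathbb E\Big[\sum_{i\le i_*}\frac{1\{|\Delta_i|>4\epsilon\}}{|\Delta_i|}\ \Big|\ g\Big]\le\frac B\epsilon\cdot\frac1B\int_{4\epsilon}^{2B}\frac{dy}y\le\frac S\epsilon .$$
It follows that
$$\mathbb EN_2\le4S\big(\mathbb ER_T/\epsilon+4VS/\epsilon\big)=4S\,\mathbb ER_T/\epsilon+N/4.$$

Substituting the three bounds into (11) gives $N/4-1\le CS^2\,\mathbb ER_T/\epsilon$. Since $S=O(\log T)$, the lemma follows. ∎
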